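# When Self-Training Must Forget: Sharp Thresholds for Arbitrary Students

Claude

*Autonomous unpublished manuscript*

## Abstract

Wu, Yang and Sun (2026) showed that overparameterized ridgeless regression, refit repeatedly to its own predictions on fresh inputs, eventually forgets the signal. We determine how much of this forgetting a better student could prevent. In their spiked model, with spike $s$ and aspect ratio $p/n\to\rho>1$, put $m=\rho s^2/(s+\rho-1)^2$ and $a=(s-1)^2/\rho$. We allow every rotation-equivariant learning rule, including nonlinear and computationally unbounded rules with any number of outputs. If $m+2a<1$, every chain of such students loses the signal exponentially fast, even from a perfect teacher, and we find the optimal exponent. If $m+2a>1$, an explicit chain keeps the risk bounded away from the null risk for any fixed number of rounds, with a margin that does not shrink. For linear students with $o(p)$ outputs we find the optimal risk at every round, and the threshold becomes $m+a=1$. The ridgeless student, even optimally rescaled, needs $m>1$.

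## 1 Introduction

In iterative self-training, each model labels a fresh batch of inputs and its successor learns from those labels alone. Wu et al. (2026) analyzed this loop for ridge and ridgeless regression with more features than samples. Early rounds remove noise, but every round also removes some signal. In their spiked covariance model the risk tends to that of the zero predictor, however strong the spike. Their remedy is early stopping, and they ask what changes with filtered pseudo-labels or nonlinear models. We study the limit of all such changes:

> *When is forgetting a defect of the student, and when is it unavoidable?*

Two effects compete. A student trained from scratch can learn only about directions spanned by its own batch, so information leaks at each handover. Each batch also carries new evidence about the spike, which a good student can use to repair the leak. The table shows where the balance lies.

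| Students | Signal can persist above | Best decay rate of the squared overlap below it | Critical $(s-1)^2$ as $\rho\to\infty$ |
|---|---|---|---|
| Ridgeless, rescaled | $m=1$ | $m$ | $\rho$ |
| Linear, $o(p)$ outputs | $m+a=1$ | $m/(1-a)$ | $\rho/2$ |
| Arbitrary | $m+2a=1$ | $\zeta$, defined in (5) | $\rho/3$ |

We make three contributions. (i) We prove a lower bound for every chain of rotation-equivariant students, with no restriction on the model class or on what the labels encode. (ii) We construct chains that match its threshold and its exponent. (iii) We solve the linear case exactly, and find that its threshold is strictly higher than the general one.

### Related Work

**Self-training with fresh batches.** Wu et al. (2026) is the closest work. Other analyses of specified training rules cover regression (Dohmatob et al., 2024; Zeinalpour & Najafi, 2026) and Gaussian mixtures (Oymak & Gulcu, 2020; Takahashi, 2022). We optimize over the rule.

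**Optimal students and lower bounds.** Pareek et al. (2024), Javanmard et al. (2025) and Lecoiu et al. (2026) optimize retraining when the original labeled data remain available. The optimal filters of Lecoiu et al., like ours, involve the density of a spiked spectral law with respect to the Marchenko–Pastur law. Medvedev et al. (2025) limit how far a broad class of students can improve on a teacher, whereas our bound forces deterioration. Using rotation invariance to prove lower bounds goes back at least to Ng (2004).

**Spiked matrices and tools.** The line $a=1$ is the spectral threshold for one batch (Baik et al., 2005; Baik & Silverstein, 2006). An unrestricted chain essentially observes the block-tridiagonal part of a Gram matrix. The constant $3$ in the table is therefore what block-heteroskedastic spiked Wigner models suggest (Behne & Reeves, 2022). Those models have independent noise entries and do not give the threshold at finite $\rho$. Our construction borrows trace-centered messages from orthogonal and vector approximate message passing (Ma & Ping, 2017; Rangan et al., 2019). Lemma C.4 is an instance of conditional freeness (Bożejko et al., 1996; Cébron & Gilliers, 2022), and Lecoiu et al. prove a related limit.

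## 2 Preliminaries

We keep the spiked data model of Wu et al. and enlarge the class of training rules.

### 2.1 The spiked model and prediction risk

Inputs are $x\sim\mathcal N(0,\Sigma)$ with $\Sigma=I_p+\theta uu^\top$. Here $u$ is an unknown unit vector and $\theta=s-1>0$. The target is $x^\top\beta$ with $\beta=ru$ and $r>0$. A predictor has risk $\mathcal R(f)=\mathbb E_x(f(x)-x^\top\beta)^2$, so the null risk is $r^2s$.

If a unit vector $v$ has squared overlap $(v^\top u)^2=q$, its best multiple has risk

$$\mathcal R_{\rm lin}(q)=r^2s\,\frac{1-q}{1+\theta q}.\tag{1}$$

Throughout, we write

$$\tau=\rho-1,\qquad \kappa=\frac{s}{s+\tau},\qquad m=\rho\kappa^2,\qquad a=\frac{\theta^2}{\rho}.$$

### 2.2 Self-training with arbitrary students

A *model* is a measurable map $f:\mathbb R^p\to\mathbb R^D$, where $D$ is arbitrary. A *student* is a measurable rule $\mathsf A$ that turns a labeled batch and an independent seed $\omega$ into a model. Students may know every parameter except $u$, and they may know one another's rules.

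> **Algorithm 1.** Start from a model $f_0$. For $t=1,\dots,T$:
> 1. Draw a batch $X_t\in\mathbb R^{n\times p}$.
> 2. Let $Y_t$ be the values of $f_{t-1}$ on its rows.
> 3. Set $f_t=\mathsf A_t(\,\cdot\,;X_t,Y_t,\omega_t)$.
>
> Output $f_T$ and a unit vector $v_T=\mathsf V(X_T,Y_T,\omega_T)$ estimating $u$.

### 2.3 Assumptions

**Assumption 2.1 (Fresh batches).** The batches are independent with i.i.d. $\mathcal N(0,\Sigma)$ rows, and $p/n\to\rho>1$.

**Assumption 2.2 (Equivariance).** For every orthogonal $O$ and every $(X,Y)$,

$$\mathsf A_t(O^\top\cdot\,;XO,Y,\omega_t)\overset d=\mathsf A_t(\,\cdot\,;X,Y,\omega_t),\qquad O\,\mathsf V(XO,Y,\omega_T)\overset d=\mathsf V(X,Y,\omega_T).$$

The initial model is $f_0=\mathsf A_0(\,\cdot\,;u,\omega_0)$, where $\mathsf A_0(O^\top\cdot\,;O^\top u,\omega_0)\overset d=\mathsf A_0(\,\cdot\,;u,\omega_0)$.

**Assumption 2.3 (Informative initial fit).** We have $f_0(x)=x^\top\hat\beta_0$, and $u^\top\hat\beta_0/\|\hat\beta_0\|\to\sqrt{q_0}\in(0,1)$ in probability.

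Assumption 2.2 covers ridge regression, radial and dot-product kernels, and fully connected networks trained by stochastic gradient descent from Gaussian initialization. It allows hard labels, confidence filtering and distillation of hidden features. The initial model may be an equivariant fit to labeled data, or the true function itself.

Some such assumption is needed, because students who share a coordinate system could write $\beta$ into their labels. Warm starts and coordinate-dependent methods such as the Lasso are outside our setting.

We use Assumption 2.3 only where stated. The ridgeless fit to labels with noise variance $\sigma_\varepsilon^2$ satisfies it, with $q_0=r^2\kappa^2/(r^2\kappa+\sigma_\varepsilon^2/\tau)$.

## 3 Warm-up: The Best Linear Student

The ridgeless update $\hat\beta_t=X_t^+Y_t$ projects the teacher onto the row space of $X_t$. By Lemma C.1, it changes the limiting squared overlap by

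$$q\mapsto\frac{\kappa^2q}{\kappa q+(1-q)/\rho}.\tag{2}$$

This map has slope $m$ at zero. Rescaling the iterates therefore prevents forgetting exactly when $m>1$, which is equivalent to $s>1+\sqrt\rho$. This is our baseline.

For $q\in(0,1)$, define $\Phi(q)=\kappa y$, where $y$ is the unique root in $(0,1)$ of

$$\frac{y}{1-y}=\frac{\rho\kappa\,q}{1-q}+\frac{a\,y}{1+\theta y/\rho}.\tag{3}$$

**Theorem 3.1 (Optimal linear self-training).** Suppose Assumptions 2.1–2.3 hold, and let $q_t=\Phi(q_{t-1})$.

1. Suppose every model has the form $f_t(x)=B_t^\top x$, where $B_t$ has $o(p)$ columns. For each fixed $t$, all unit vectors in the column space of $B_t$ have squared overlap at most $q_t+o_{\mathbb P}(1)$. Hence all linear readouts of $f_t$ have risk at least $\mathcal R_{\rm lin}(q_t)-o_{\mathbb P}(1)$.

2. After a deterministic rescaling of its normalized iterates, the following update attains this risk at every round:

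$$\hat\beta_t=\Big[\Big(\frac1{1-q_{t-1}}+\frac\theta\rho\Big)I-\frac{\theta}{s}\,\frac{X_t^\top X_t}{p}\Big]^{-1}X_t^+Y_t.\tag{4}$$

3. If $m+a\le1$, then $q_t\to0$ and $q_{t+1}/q_t\to m/(1-a)$. If $m+a>1$, then $q_t$ converges monotonically to a positive limit that does not depend on $q_0$.

**What the ridgeless student misses.** Deleting the last term of (3) gives exactly (2). That term is the evidence about $u$ in the singular values of the batch, which a projection ignores. Update (4) uses it by amplifying the leading sample directions. The optimal risk curve is monotone in $t$, so it is never U-shaped.

## 4 Main Results

We now remove every restriction on the model class.

### 4.1 The forgetting threshold

When $m+2a<1$, let $\zeta\in(0,1)$ solve

$$\zeta+\frac1\zeta=2+\frac{(1-m)(1-m-2a)}{m(1-a)}.\tag{5}$$

**Theorem 4.1 (Sharp threshold and exponent).** Suppose Assumptions 2.1 and 2.2 hold.

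1. If $m+2a<1$, there is $C=C(\rho,s)$ such that, for every $K\ge1$,
$$\limsup_{p\to\infty}\ \sup_{T\ge K}\ \sup_{\mathsf A_0,\dots,\mathsf A_T,\mathsf V}\ \mathbb E(v_T^\top u)^2\le CK\zeta^K.$$

For any initial fit satisfying Assumption 2.3, there is $c_0=c_0(\rho,s,q_0)>0$ such that the following hold.

2. If $m+2a<1$, then for every $T$ some chain has $v_T^\top u\ge c_0\zeta^{T/2}-o_{\mathbb P}(1)$.
3. If $m+2a>1$, then for every $T$ some chain has $v_T^\top u\ge c_0-o_{\mathbb P}(1)$.

In part 1, the number of rounds may grow arbitrarily fast with $p$. Below the threshold, even an unlimited supply of unlabeled batches does not help. The conclusion extends to the risk of nonlinear predictors.

**Corollary 4.2 (Prediction risk).** If $m+2a<1$, then

$$\lim_{K\to\infty}\ \liminf_{p\to\infty}\ \inf_{T\ge K}\ \inf_{\mathsf A_0,\dots,\mathsf A_T}\ \mathbb E\,\mathcal R(f_T)=r^2s,$$

where the last model is real-valued. If $m+2a>1$ and Assumption 2.3 holds, then for every $T$ some chain has limiting risk at most $\mathcal R_{\rm lin}(c_0^2)<r^2s$.

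### 4.2 Transmission and reflection

A teacher with many outputs can report the inner products of a query with all of its own training inputs. The next student can then send an estimate back through its teacher's batch, and through earlier batches, before bringing it forward again.

For $a<1$, passing a weak estimate through a batch multiplies its signal-to-noise ratio by a factor $k$. The batch also sends back an estimate with orthogonal noise, for which the factor is $h$. These factors are

$$k=\frac{m}{1-a},\qquad h=\frac{a}{1-a}.$$

A narrow linear student can only transmit, so it needs $k>1$. An unrestricted student can also collect the reflections, so it needs $k+h>1$. These conditions are $m+a>1$ and $m+2a>1$.

**Why nothing does better.** Appendix B shows that the likelihood scores obey the same transmission and reflection equations, once they are tested against anything a student can compute. Solving those equations replaces $u$ by an exponentially short vector that has the same correlation with the student's estimate.

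## 5 Numerical Illustration

Both $m$ and $a$ increase with $s$, so each threshold corresponds to one critical spike strength. The values below come from the formulas, at the aspect ratios used by Wu et al. They are not simulations.

| $\rho$ | Ridgeless, rescaled | Best linear | Best arbitrary |
|---|---|---|---|
| 1.5 | 2.22 | 1.49 | 1.38 |
| 2.0 | 2.41 | 1.66 | 1.52 |
| 2.5 | 2.58 | 1.80 | 1.63 |

At $\rho=2$ and $s=1.5$, all three classes forget, at rates $0.72$, $0.82$ and $0.89$ per round. At $s=1.6$, every narrow linear chain forgets, but an unrestricted chain need not.

## 6 Conclusions and Discussion

Below the line $m+2a=1$, no equivariant architecture, loss or label filter prevents forgetting. Above it, a suitable student does. The simple update (4) already succeeds well below the spectral threshold of a single batch.

We do not settle the critical line $m+2a=1$, or the exact optimal risk of unrestricted chains above it. Our constructions use the model parameters and fix $T$ before $p\to\infty$. The chain that attains the general threshold passes order $p^2$ numbers between students, so it establishes sharpness rather than a practical method. Whether ordinary feature distillation can beat the linear threshold is open.

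## References

- Baik, Ben Arous, Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*
- Baik, Silverstein (2006). Eigenvalues of large sample covariance matrices of spiked population models. *J. Multivariate Anal.*
- Behne, Reeves (2022). Fundamental limits for rank-one matrix estimation with groupwise heteroskedasticity. arXiv:2106.11950.
- Bożejko, Leinert, Speicher (1996). Convolution and limit theorems for conditionally free random variables. *Pacific J. Math.*
- Cébron, Gilliers (2022). Asymptotic cyclic-conditional freeness of random matrices. Preprint.
- Collins, Śniady (2006). Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*
- Dohmatob, Feng, Kempe (2024). Model collapse demystified: The case of regression. *NeurIPS.*
- Javanmard, Das, Epasto, Mirrokni (2025). Self-boost via optimal retraining: An analysis via approximate message passing. arXiv:2505.15195.
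- Lecoiu, Mukherjee, Sur (2026). Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
- Ma, Ping (2017). Orthogonal AMP. *IEEE Access.*
- Medvedev, Lyu, Yu, Arora, Li, Srebro (2025). Weak-to-strong generalization even in random feature networks, provably. arXiv:2503.02877.
- Ng (2004). Feature selection, L1 vs. L2 regularization, and rotational invariance. *ICML.*
- Oymak, Gulcu (2020). Statistical and algorithmic insights for semi-supervised learning with self-training. arXiv:2006.11006.
- Pareek, Du, Oh (2024). Understanding the gains from repeated self-distillation. arXiv:2407.04600.
- Rangan, Schniter, Fletcher (2019). Vector approximate message passing. *IEEE Trans. Inf. Theory.*
- Takahashi (2022). The role of pseudo-labels in self-training linear classifiers on high-dimensional Gaussian mixture data. arXiv:2205.07739.
- Voiculescu (1991). Limit laws for random matrices and free products. *Invent. Math.*
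- Wu, Yang, Sun (2026). Why self-training helps and hurts: Denoising vs. signal forgetting. arXiv:2602.14029.
- Zeinalpour, Najafi (2026). An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835.

## A Proofs in Section 3

**Notation for all appendices.** By equivariance, performance does not depend on $u$, so we take $u$ uniform on the sphere. Constants $C$ depend only on $(\rho,s)$. Put $\alpha=1/\rho$, $c=\theta/s$ and $\mu=1+\alpha\theta$. Direct calculation gives

$$\kappa=\frac{\alpha s}\mu,\quad 1-\kappa=\frac{1-\alpha}\mu,\quad 1-c\kappa=\frac1\mu,\quad 1-\theta\kappa=\frac{1-a}\mu,\quad 1-m=\frac{(1-a)(1-\kappa)}{\mu}.\tag{6}$$

Given $u$, a batch $X$ has density $s^{-n/2}\exp(c\|Xu\|^2/2)$ relative to a standard Gaussian matrix. Let $P$ project onto its row space, let $P^\perp=I-P$, and set

$$S=X^\top X/p,\qquad J=\mu I-cS,\qquad z=(I-J)u=cSu-\alpha\theta u.$$

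A subscript $t$ refers to batch $t$. Lemma C.1 defines the laws $\varphi,\psi$ and the functions $F_\gamma,F,H$.

### Proof of Theorem 3.1

We prove part 1 by induction on $t$. Let $B=B_{t-1}$, let $E$ be its column space, and put $q=q_{t-1}$ and $\gamma=q/(1-q)$. Write $\Pi_E$ for the projection onto $E$. The induction hypothesis is $\|\Pi_Eu\|^2\le q+o_{\mathbb P}(1)$. The law of $(u,B)$ is invariant under joint rotations.

**Step 1: Fixing the teacher's overlap.** If $\|\Pi_Eu\|^2<q$, append to $B$ the column $u-\Pi_Eu+\lambda\xi$. Here $\xi$ is a uniform unit vector orthogonal to $E$ and $u$, and $\lambda\ge0$ is chosen to raise $\|\Pi_Eu\|^2$ to exactly $q$. Otherwise append a zero column. This preserves joint invariance, and the student may ignore the extra label. We can therefore assume that $b=\Pi_Eu$ satisfies $\|b\|^2\to q$ in probability.

**Step 2: Integration by parts.** Condition on $(B,b,X,\omega_t)$, where $X=X_t$. Then $u-b$ lies on a sphere in $E^\perp$ and has density proportional to $\exp(c\|Xu\|^2/2)$. We work on an event of probability tending to one, determined by $b$, on which $\|b\|^2\to q$ uniformly.

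The tangent projection $\Pi$ of this sphere annihilates $u$. By Lemma C.3, $\Pi z-z\to0$ in $L^2$. Hence the vector in Lemma C.2, divided by $p$, equals

$$\frac{u-b}{1-q}-z=(J+\gamma I)u-\frac b{1-q}$$

up to an error that vanishes in $L^2$.

By Lemma C.1, there is a uniformly bounded symmetric matrix $R$, determined by $X$, that equals $(J+\gamma I)^{-1}$ with probability tending to one. Set $\hat u=Rb/(1-q)$. Let $w=Lu+l$, where $L$ and $l$ are bounded functions of the conditioning variables and $L$ has rank $o(p)$. Applying Lemma C.2 to the field $Rw$ gives

$$\mathbb E\,w^\top(u-\hat u)\to0.\tag{7}$$

Let $\Pi'$ project onto the column space of $B_t$. Taking $w=P\Pi'P(u-\hat u)$ shows that $\Pi'P(u-\hat u)\to0$ in $L^2$.

**Step 3: The null space.** A joint rotation of $(u,B)$ within $\ker X$ changes neither their conditional law nor the labels $XB$. Given the student's data, $P^\perp u$ is therefore isotropic in $\ker X$. Thus $\mathbb E\|\Pi'P^\perp u\|^2\le o(p)/(p-n)$, and

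$$\|\Pi'u\|\le\|P\hat u\|+o_{\mathbb P}(1).$$

**Step 4: Evaluation.** We have $b=qu+\sqrt{q(1-q)}\,\xi+o_{\mathbb P}(1)$. Given $u$, the vector $\xi$ is uniform on the unit sphere of $u^\perp$ and independent of $X$. So

$$P\hat u=F_\gamma(S)(\gamma u+\sqrt\gamma\,\xi)+o_{\mathbb P}(1).$$

By Lemma C.1, $u^\top P\hat u\to\gamma\psi(F_\gamma)=\Phi(q)$. Also, $\|P\hat u\|^2$ converges to the constant $\gamma^2\psi(F_\gamma^2)+\gamma\varphi(F_\gamma^2)$. Equation (7) with $w=P\hat u$ shows that the two limits agree. This proves part 1.

Inductively, update (4) has asymptotically the direction of $F_\gamma(S)(\gamma u+\sqrt\gamma\,\xi)$. Its cosine with $u$ therefore tends to $\sqrt{\Phi(q)}$. This proves part 2.

**Step 5: The recursion.** Equation (3) says that $y$ is a zero of

$$\frac1{1-y}-\frac a{1+\alpha\theta y}-\frac{\rho\kappa\gamma}{y}.$$

This function increases from $-\infty$ to $\infty$ on $(0,1)$ and decreases in $\gamma$. Hence $\Phi$ is well defined, continuous and increasing, with values in $(0,\kappa)$. For $q=\kappa y<\kappa$, the sign of $\Phi(q)-q$ is that of

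$$m\,\frac{1-y}{1-\kappa y}+a\,\frac{1-y}{1+\alpha\theta y}-1.$$

This expression decreases strictly from $m+a-1$ to $-1$, which gives the convergence claims. If $a<1$, (3) also gives $\Phi(q)/q\to m/(1-a)$ as $q\to0$. ∎

## B Proofs in Section 4

In Sections B.1–B.3 we assume $a<1$. Write $F_t=F(S_t)$ and $H_t=H(S_t)$.

### B.1 What a chain can observe

Let $U_0,\dots,U_T$ be independent Haar orthogonal matrices. Run student $t$ in the frame $U_t$, so that it returns $\mathsf A_t(U_t^\top\cdot\,;X_tU_t,Y_t,\omega_t)$. Treat $\mathsf A_0$ and $\mathsf V$ in the same way. By Assumption 2.2, this does not change the law of the process. All labels are now functions of the transcript

$$\mathcal D=\big(U_0^\top u,\ (X_tU_{t-1},X_tU_t)_{1\le t\le T},\ (\omega_t)_t\big).$$

Call a vector $w$ *$t$-observable* if $U_t^\top w$ is a function of $\mathcal D$. The estimate $v_T$ is $T$-observable.

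For each $p$, fix any $T\ge K$ and any $T$-observable unit vector $v$, and put $\chi=v^\top u$. Shift the indices so that the last $K$ rounds are $1,\dots,K$ and earlier rounds have nonpositive indices. Write

$$\xi\approx_t\xi'\quad\text{if}\quad\sup_w\big|\mathbb E[\chi\,w^\top(\xi-\xi')]\big|\to0,$$

where the supremum is over $t$-observable $w$ with $\|w\|\le1$. For $0\le t\le K$, define

$$\sigma_t^-=\sum_{t<j\le K}z_j,\qquad\sigma_t^+=u-\sigma_t^-.$$

**Lemma B.1 (Null-space components are invisible).** For $1\le t\le K$,

$$P_t^\perp\sigma_t^-\approx_{t-1}0\qquad\text{and}\qquad P_t^\perp\sigma_{t-1}^+\approx_t0.$$

*Proof.* Let $\nu=\|P_t^\perp u\|$ and $e=P_t^\perp u/\nu$. Lemma C.1 gives $\nu^2\to1-\kappa$ in probability. Lemma C.3 gives $e^\top\sigma_t^-\to0$ in $L^2$.

For the first claim, let $Q$ equal $I$ on the span of $u$ and the rows of $X_t$, and $-I$ on its orthogonal complement. Apply $Q$ to the rows of $X_j$ for $j>t$, and replace $U_j$ by $QU_j$ for $j\ge t$. This preserves the joint law. It leaves $\mathcal D$, $\chi$ and every $(t-1)$-observable $w$ unchanged, and it sends $\sigma_t^-$ to $Q\sigma_t^-$. Averaging over $I$ and $Q$ gives

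$$\mathbb E[\chi\,w^\top P_t^\perp\sigma_t^-]=\mathbb E[\chi\,(w^\top e)(e^\top\sigma_t^-)]\to0.$$

For the second claim, condition on

$$\mathcal F=\big(\mathcal D,\ P_tu,\ (X_j,U_j)_{j\ge t}\big).$$

Suppose first that the batches after $t$ are standard Gaussian. Apply an independent Haar rotation of $\ker X_t$ to $u$, and to all batches and frames with index below $t$. This preserves the joint law and leaves $\mathcal F$ unchanged. So $P_t^\perp u$ is conditionally uniform on the sphere of radius $\nu$ in $\ker X_t$.

Under the true law, its conditional density is therefore proportional to $e^\Psi$, where $\Psi=\frac c2\sum_{j>t}\|X_ju\|^2$. We have $\nabla\Psi/p=\sigma_t^-+(K-t)\alpha\theta u$, and the tangent projection $P_t^\perp-ee^\top$ annihilates $u$.

Both $v$ and any $t$-observable $w$ are determined by $\mathcal F$. The field $\chi P_t^\perp w$ thus has a derivative of rank at most one and norm at most one. Lemma C.2 gives

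$$\Big|\mathbb E\Big[\chi\,w^\top P_t^\perp\Big(\frac{p-n-1}{p\nu^2}\,u-\sigma_t^-+ee^\top\sigma_t^-\Big)\,\Big|\,\mathcal F\Big]\Big|\le\frac1p.$$

By (6), the coefficient of $u$ tends to $\mu$ in probability. Integrate over an $\mathcal F$-measurable event, of probability tending to one, on which this convergence is uniform. The complement is negligible because $\mu u-\sigma_t^-$ is bounded in $L^2$. This yields $P_t^\perp(\mu u-\sigma_t^-)\approx_t0$. Finally, $\sigma_{t-1}^+=J_tu-\sigma_t^-$ and $P_t^\perp J_t=\mu P_t^\perp$. ∎

All errors in this proof involve only the last $K$ batches. This is why the lower bound is uniform in $T$.

### B.2 The transfer operator

A *configuration* $x$ assigns a vector $x_t^\pm$ to each *slot* $t^\pm$, for $0\le t\le K$. Let $\|x\|$ be the largest norm of an entry. Let $[\xi]_t$ be the configuration with $\xi$ in slot $t^+$ and zeros elsewhere. Define

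$$(\mathcal Tx)_t^+=F_tx_{t-1}^++H_tx_t^-,\qquad(\mathcal Tx)_{t-1}^-=H_tx_{t-1}^++F_tx_t^-\qquad(1\le t\le K),$$

with $(\mathcal Tx)_0^+=(\mathcal Tx)_K^-=0$. Let $M$ be the scalar matrix obtained by replacing each $F_t$ by $k$ and each $H_t$ by $h$.

Write $x\approx x'$ if $x_t^\pm\approx_t x_t'^{\pm}$ in every slot. The operator $\mathcal T$ preserves this relation, for two reasons:

- The matrix $H_t$ is bounded and symmetric, and it preserves both $(t-1)$-observability and $t$-observability.
- Since $F(0)=0$, the bounded symmetric matrix $F_t$ has the form $X_t^\top\tilde F(X_tX_t^\top)X_t$. It maps each of these two kinds of observable vector to the other.

With probability tending to one, $I+H_t=J_t^{-1}=F_t+P_t^\perp/\mu$. On that event, the identity $J_tu=\sigma_{t-1}^++\sigma_t^-$ gives

$$\begin{aligned}\sigma_t^+&=F_t\sigma_{t-1}^++H_t\sigma_t^-+P_t^\perp\sigma_{t-1}^+/\mu,\\ \sigma_{t-1}^-&=H_t\sigma_{t-1}^++F_t\sigma_t^-+P_t^\perp\sigma_t^-/\mu.\end{aligned}$$

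All these vectors have bounded moments, so Lemma B.1 gives $\sigma\approx\mathcal T\sigma+[\sigma_0^+]_0$. Iterate this a fixed number $N$ of times and read off slot $K^+$:

$$u\approx_K\xi_N:=\Big(\mathcal T^N\sigma+\sum_{i<N}\mathcal T^i[\sigma_0^+]_0\Big)_K^+.$$

Testing against $w=v$ gives $\mathbb E\chi^2=\mathbb E[\chi\,v^\top\xi_N]+o(1)$. By Cauchy–Schwarz,

$$\limsup_p\mathbb E\chi^2\le\lim_p\mathbb E\|\xi_N\|^2\qquad\text{for every }N.\tag{8}$$

The right side does not involve the students. We evaluate it in the Hilbert space of Lemma C.4, where $u$ becomes the vector $\Omega$.

Call a configuration in that space *fresh* if, for all $t$,

$$x_t^+\in\mathbb R\Omega\oplus\bigoplus_{j\le t}\mathcal K_j,\qquad x_t^-\in\mathbb R\Omega\oplus\bigoplus_{j>t}\mathcal K_j.$$

Let $A(x)$ list the inner products of the entries with $\Omega$, and let $V(x)$ list their squared norms. Squares and inequalities below are entrywise.

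**Lemma B.2 (Propagation).** If $x$ is fresh, then so is $\mathcal Tx$, and

$$A(\mathcal Tx)=MA(x),\qquad V(\mathcal Tx)\le MV(x)+CM\big(A(x)^2\big).$$

If $A(x)=0$, then $V(\mathcal Tx)=MV(x)$.

*Proof.* Write $x_{t-1}^+=\lambda\Omega+\xi$ and $x_t^-=\lambda'\Omega+\xi'$ with $\xi,\xi'\perp\Omega$. By freshness, $\Omega,\xi,\xi'$ are mutually orthogonal and lie in $\mathcal K_t^\perp$. Lemma C.4 gives

$$(\mathcal Tx)_t^+=(\lambda F_t+\lambda'H_t)\Omega+F\otimes\xi+H\otimes\xi',$$

and the three terms are orthogonal. By Lemma C.1, the first has inner product $k\lambda+h\lambda'$ with $\Omega$, and the other two have squared norms $k\|\xi\|^2$ and $h\|\xi'\|^2$. The first has squared norm at most $C(k\lambda^2+h\lambda'^2)$.

Since $\varphi(H)=0$, the sum lies in $\kappa\xi+\mathbb R\Omega+\mathcal K_t$, as freshness requires. Slot $(t-1)^-$ is symmetric. ∎

### B.3 Proof of Theorem 4.1, part 1

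The condition $m+2a<1$ is equivalent to $k+h<1$. Equation (5) is equivalent to

$$(\zeta-k)(1-k\zeta)=h^2\zeta.$$

Comparing the two sides at $k$ and at $1$ shows that $\zeta\in(k,1)$. Let $G=\sum_{i\ge0}M^i$.

**Lemma B.3 (Decay along the chain).** Suppose $k+h<1$.

1. For slots $e,e'$ with indices $j,j'$, we have $G(e,e')\le C\zeta^{|j-j'|}$. Also $G(K^+,0^+)\ge\zeta^K/C$.
2. If $d$ is fresh, then $\mathcal Gd=\sum_{i\ge0}\mathcal T^id$ converges. If, in addition, $d$ is supported on indices $t-1$ and $t$, then $\|(\mathcal Gd)_K^+\|\le C\|d\|\zeta^{(K-t)/2}$.

*Proof.* Put $\eta=h/(1-k\zeta)\in(0,1)$, $\pi_t^+=\zeta^t$ and $\pi_t^-=\eta\zeta^t$. The equation for $\zeta$ gives

$$\pi=M\pi+\delta_{0^+}+\eta\zeta^K\delta_{K^-}.\tag{9}$$

View $M$ as the transition matrix of a killed Markov chain. Its expected lifetime is at most $1/(1-k-h)$. Since $M\pi\le\pi$, the probability of reaching $e'$ from $e$ is at most $\pi(e)/\pi(e')$. This proves the upper bound when $j\ge j'$. The symmetry $t^\pm\leftrightarrow(K-t)^\mp$ gives the other case.

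The chain is killed on leaving $K^-$, so $G(K^+,K^-)\le1$. Applying $G$ to (9) then gives $G(K^+,0^+)\ge(1-\eta)\zeta^K$.

For part 2, normalize $\|d\|=1$. Lemma B.2 gives $|A(\mathcal T^id)|\le(k+h)^i$, and then $V(\mathcal T^id)\le C(k+h)^i$. So $x=\mathcal Gd$ exists, is fresh, has $\|x\|\le C$, and solves $x=d+\mathcal Tx$.

Now use the support condition. Since $A(x)=GA(d)$, its entries at index $j$ are at most $C\zeta^{|j-t|}$ in absolute value. Therefore $V(x)\le MV(x)+y$, where $y\le C\zeta^{2|j-t|}$ at index $j$. Off the support of $d$ this follows from Lemma B.2, and on the support it follows from $\|x\|\le C$. Thus $V(x)\le Gy$, and

$$\|x_K^+\|^2\le C\sum_j\zeta^{K-j+2|j-t|}\le C\zeta^{K-t}.\qquad∎$$

It remains to handle the part of $\sigma$ that is not fresh. Put $e_t=[\sigma_t^-]_t$. Since $z_j\in\mathcal K_j$, the configuration $\sigma+\sum_te_t$ is fresh and $\|e_t\|\le C\sqrt K$. Moreover, $e_K=0$ and

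$$\mathcal Te_{t-1}=\kappa e_t+d_t,$$

where $d_t$ has two nonzero entries:

$$(d_t)_t^+=F_tz_t+(F_t-\kappa I)\sigma_t^-,\qquad(d_t)_{t-1}^-=H_tz_t+H_t\sigma_t^-.$$

Both entries lie in $\mathbb R\Omega\oplus\mathcal K_t$, by Lemma C.4 and the identities $\varphi(F)=\kappa$ and $\varphi(H)=0$. So $d_t$ is fresh and $\|d_t\|\le C\sqrt K$.

It follows that $\mathcal T^K\sigma$ is fresh, and hence $\mathcal T^N\sigma\to0$. Since $[\sigma_0^+]_0=[\Omega]_0-e_0$,

$$\lim_{N\to\infty}\xi_N=\Big(\mathcal G[\Omega]_0-\sum_{t=1}^K\kappa^{t-1}\mathcal Gd_t\Big)_K^+.$$

By Lemma B.3, the norm of this vector is at most

$$C\sqrt K\sum_{t=0}^K\kappa^t\zeta^{(K-t)/2}\le C\sqrt K\,\zeta^{K/2},$$

because $\kappa^2<m<k<\zeta$. Substituting into (8) proves part 1, for every $T$-observable unit vector. ∎

### B.4 Proof of Theorem 4.1, parts 2 and 3

If $a\ge1$, Theorem 3.1 already gives part 3. So assume $a<1$.

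**Step 1: A block of $K$ rounds.** Define a matrix $W$ and a number $\Gamma$ by

$$Wb=\Big(\sum_{i\le N}\mathcal T^i[b]_0\Big)_K^+,\qquad\Gamma=\sum_{i\le N}M^i(K^+,0^+).$$

A chain can turn the teacher $x\mapsto x^\top b$ into the model $x\mapsto x^\top Wb$ in $K$ rounds. Each student $t<K$ draws a Haar matrix $U_t$. Its model outputs $U_t^\top x$, together with constants listing $X_tU_t$ and everything that student was told.

The last student takes $U_K=I$. It can compute $U_1^\top F_1b$, along with the matrix, in these frames, of every map that $\mathcal T$ applies between slots of index at least one. Slot $0^-$ never feeds back, so it can compute $Wb$.

The earlier students are equivariant because each $U_t$ is Haar. The last is equivariant because its output is $X_K^\top$ times a function of $(X_KX_K^\top,Y_K)$.

**Step 2: The effect on the overlap.** By joint invariance, a normalized teacher with limiting cosine $\sqrt q$ has the form $b=\sqrt q\,u+\sqrt{1-q}\,\xi+o_{\mathbb P}(1)$. Given $u$, the vector $\xi$ is uniform on the unit sphere of $u^\perp$ and independent of the new batches.

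We may realize $\xi$ as the normalized component of $z_0$ orthogonal to $u$, for an auxiliary batch $0$. In the limit it is a unit vector in $\mathcal K_0$, so $[b]_0$ is fresh.

Each partial sum defining $W$ is obtained from the previous one by $x\mapsto[b]_0+\mathcal Tx$, and the two terms occupy different slots. Lemma B.2 therefore gives $\langle\Omega,Wb\rangle=\sqrt q\,\Gamma$ and $\|W\xi\|^2=\Gamma$. The symmetry $\xi\mapsto-\xi$ gives $\langle W\Omega,W\xi\rangle=0$. The new cosine is thus $\sqrt{q'}$, where

$$q'=\frac{q\,\Gamma^2}{(1-q)\Gamma+q\|W\Omega\|^2}.\tag{10}$$

**Step 3: Below the threshold.** Take $K=T$ and $N$ large. Lemma B.3 gives $\zeta^T/C\le\Gamma\le C\zeta^T$ and $\|W\Omega\|^2\le C\zeta^T$. Hence $q'\ge q_0\zeta^T/C$, which proves part 2.

**Step 4: Above the threshold.** Now $k+h>1$. For a window of length $K$, put

$$\Gamma_K=\sum_{i\ge0}M^i(K^+,0^+),\qquad\eta_K=\sum_{i\ge0}M^i(K^+,K^-),$$

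with $\Gamma_0=1$ and $\eta_0=0$. Splitting each path at its reflections from batch $K+1$ gives

$$\Gamma_{K+1}=k\Gamma_K\sum_{i\ge0}(h\eta_K)^i,\qquad\eta_{K+1}=h+k^2\eta_K\sum_{i\ge0}(h\eta_K)^i.$$

Suppose every $\Gamma_K$ is finite. Then $h\eta_K<1$ for all $K$, and taking $K=1$ shows that $h<1$. The sequence $\eta_K$ increases to a limit $\eta>0$ satisfying $(\eta-h)(1-h\eta)=k^2\eta$. Therefore

$$1+h^2-k^2=h(\eta+1/\eta)\ge2h.$$

This forces $k\le1-h$, a contradiction. So some finite $K$ and $N$ give $\Gamma>1$.

Repeat this block. By (10),

$$\frac1{q'}\le\frac1{\Gamma q}+\frac{\|W\Omega\|^2}{\Gamma^2},$$

so $1/q$ stays bounded over any number of blocks. Fill the fewer than $K$ remaining rounds with ridgeless steps. By (2), each multiplies $q$ by at least $\kappa$. This proves part 3. ∎

### B.5 Proof of Corollary 4.2

The second claim follows from (1), since the construction has a deterministic limiting overlap.

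For the first claim, let $\epsilon$ be the supremum of $\mathbb E(v^\top u)^2$ over $T$-observable unit vectors. Put $\tilde u=U_T^\top u$, and let $u',u''$ be conditionally independent copies of $\tilde u$ given $\mathcal D$. The matrix $\Lambda=\mathbb E[\tilde u\tilde u^\top\mid\mathcal D]$ has trace one, and its top eigenvector defines a $T$-observable vector. Hence

$$\mathbb E(u'^\top u'')^2=\mathbb E\|\Lambda\|_F^2\le\mathbb E\|\Lambda\|_{\rm op}\le\epsilon.$$

The prediction at a test point $x$ is a function of $(U_T^\top x,\mathcal D)$. So

$$\mathbb E\mathcal R(f_T)\ge r^2(s-\mathbb E\hat y^2),\qquad \hat y=\mathbb E[x^\top u\mid U_T^\top x,\mathcal D].$$

Let $g$ be an independent standard Gaussian vector, and let $\phi(y)=s^{-1/2}ye^{cy^2/2}$. This function is Gaussian-integrable because $c<1$. Bayes' formula gives

$$\mathbb E|\hat y|=\mathbb E\big|\mathbb E[\phi(g^\top\tilde u)\mid g,\mathcal D]\big|.$$

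The truncation $\phi_L=\phi\mathbf 1_{[-L,L]}$ is odd, so its Hermite expansion gives

$$\big|\mathbb E_g\,\phi_L(g^\top u')\phi_L(g^\top u'')\big|\le\|\phi_L\|_2^2\,|u'^\top u''|.$$

Thus $\mathbb E|\hat y|\le\|\phi-\phi_L\|_1+\|\phi_L\|_2\,\epsilon^{1/4}$, with norms taken under the Gaussian measure. Also $\mathbb E\hat y^4\le3s^2$. By Hölder's inequality, $\mathbb E\hat y^2\to0$ as $\epsilon\to0$, uniformly in $p$ and $T$. Section B.3 gives $\limsup_p\epsilon\le CK\zeta^K$, and the zero predictor attains $r^2s$. ∎

## C Technical Lemmas

Write $X=Z\Sigma^{1/2}$ with $Z$ standard Gaussian. We use three published facts.

- The spectral law of $Z^\top Z/p$ converges to the Marchenko–Pastur law $\varphi$, which has mass $1-\alpha$ at zero. The extreme nonzero eigenvalues converge to $(1\pm\sqrt\alpha)^2$. The transform $\mathfrak g(w)=\int_{x>0}\varphi(dx)/(w-x)$ satisfies $w=\alpha/\mathfrak g+1/(1-\mathfrak g)$.
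- The top eigenvalue of $S$ converges to $(1+\sqrt\alpha)^2$ if $a\le1$, and to $\mu/c$ if $a>1$ (Baik & Silverstein, 2006).
- Independent real Wishart matrices are asymptotically free (Voiculescu, 1991; Collins & Śniady, 2006).

We write $\varphi(g)$ for $\int g\,d\varphi$, and likewise for other laws.

**Lemma C.1 (One batch).**

1. The nonzero eigenvalues of $S$ stay bounded away from zero, and $\lambda_{\min}(J)\to(1-\sqrt a)_+^2/s$. The spectral law of $S$ converges to $\varphi$, and its spectral measure at $u$ converges to a law $\psi$. Moreover, $u^\top Pu\to1-\psi(\{0\})=\kappa$.
2. Let $F_\gamma(x)=\mathbf 1\{x>0\}/(\mu+\gamma-cx)$. If $\gamma=q/(1-q)$ with $q\in(0,1)$, then $\gamma\psi(F_\gamma)=\Phi(q)$.
3. If $a<1$, then $F=F_0$ and $H(x)=(\mu-cx)^{-1}-1$ satisfy
$$\varphi(F)=\kappa,\qquad\varphi(H)=0,\qquad\varphi(F^2)=\psi(F)=k,\qquad\varphi(H^2)=\psi(H)=h.$$

When applying these functions to $S$, we use bounded continuous versions. They agree with the formulas at zero and near an interval containing the limiting nonzero spectrum.

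*Proof.* The eigenvalue claims follow from the facts above, from $XX^\top\succeq ZZ^\top$, and from $\mu-c(1+\sqrt\alpha)^2=(1-\sqrt a)^2/s$. A finite-rank perturbation does not change the limiting spectral law.

The Gaussian vector $Xu$ is independent of $X(I-uu^\top)$. The Sherman–Morrison formula and concentration of quadratic forms give

$$u^\top(wI-S)^{-1}u\to\frac1{w\,(1-s\,\mathfrak g(w))}.$$

This identifies $\psi$. Since $\mathfrak g(0)=-1/\tau$, its mass at zero is $1-\kappa$.

Put $g=g_\gamma=\varphi(F_\gamma)=\mathfrak g((\mu+\gamma)/c)/c$. By (6), the equation for $\mathfrak g$ has the two equivalent forms

$$\mu+\gamma=\frac{\alpha\,(\kappa+(1-\kappa)\theta g)}{\kappa g(1-cg)},\qquad\gamma=\frac{\alpha\,(\kappa-g)(1-\theta g)}{\kappa g(1-cg)}.\tag{11}$$

Consequently,

$$\gamma\psi(F_\gamma)=\frac\gamma{\mu+\gamma}\Big(\frac1{1-\theta g}-(1-\kappa)\Big)=\kappa-g.\tag{12}$$

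The function $g_\gamma$ is positive and continuous, and it tends to zero as $\gamma\to\infty$. By (11), it never equals $\kappa$ for $\gamma>0$. So $y=1-g/\kappa$ lies in $(0,1)$. Substituting into (11) gives

$$\rho\kappa\gamma=\frac{y\,(1-a+\alpha\theta sy)}{(1-y)(1+\alpha\theta y)}=\frac y{1-y}-\frac{ay}{1+\alpha\theta y},$$

which is (3). This proves part 2.

If $a<1$, then $\kappa<1/\theta$, so (11) forces $g_0=\kappa$. Differentiating (11) there and using (6) gives $-g_0'=k$. This derivative equals $\varphi(F^2)$ by definition, and it equals $\psi(F)$ by (12). Finally, $1+H=F+\mathbf 1\{x=0\}/\mu$, so (6) gives

$$\varphi(1+H)=1,\qquad\varphi((1+H)^2)=\psi(1+H)=k+\frac{1-\kappa}\mu=1+h.\qquad∎$$

**Lemma C.2 (Stein's identity on a sphere).** Let $y$ have density proportional to $e^\Psi$ on the sphere of radius $\nu$ in a $d$-dimensional subspace. Let $\Pi$ be the tangent projection at $y$. For smooth $\Psi$ and any smooth vector field $w$,

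$$\mathbb E\Big[w^\top\Big(\frac{d-1}{\nu^2}\,y-\Pi\nabla\Psi\Big)\Big]=\mathbb E\operatorname{tr}(\Pi\,\nabla w).$$

*Proof.* The surface divergence of $\Pi w$ is $\operatorname{tr}(\Pi\nabla w)-(d-1)y^\top w/\nu^2$. The surface divergence of $e^\Psi\Pi w$ integrates to zero. ∎

**Lemma C.3 (The score avoids small subspaces).** Let $E$ be a subspace of dimension $o(p)$ that is independent of $X$ given $u$. Then $\Pi_Ez\to0$ in $L^2$.

*Proof.* Write $Xu=\sqrt s\,g$. Then

$$z=\theta\Big(\frac{\|g\|^2}{p}-\alpha\Big)u+\frac{c\sqrt s\,\|g\|}{p}\,g',$$

where $g'$ is a standard Gaussian vector in $u^\perp$, independent of $g$. The first term vanishes in $L^2$. The projection of the second has mean square $O(\dim E/p)$. ∎

For several batches, let $(\mathcal H,\Omega)$ be the free product of copies of $(L^2(\varphi),1)$ indexed by $0,\dots,K$. It is spanned by $\Omega$ and by tensor products of mean-zero functions in which neighboring factors come from different copies. Thus

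$$\mathcal H=\mathbb R\Omega\oplus\bigoplus_t\mathcal K_t,$$

where $\mathcal K_t$ is spanned by the products whose first factor comes from copy $t$. For each $t$, identify $\mathcal H$ with $L^2(\varphi)\otimes\mathcal K_t^\perp$ by setting $1\otimes\xi=\xi$. Let $L_t$ multiply the first factor by $x$. Put $\Delta=I+(\sqrt s-1)\Omega\Omega^\top$ and $\mathsf S_t=\Delta L_t\Delta$.

**Lemma C.4 (Several batches).** Consider vectors $g_1(S_{t_1})\cdots g_j(S_{t_j})u$, where the $g_i$ are continuous with at most linear growth. Their inner products converge in $L^1$ to those of the vectors $g_1(\mathsf S_{t_1})\cdots g_j(\mathsf S_{t_j})\Omega$. Moreover:

1. We have $g(\mathsf S_t)\Omega\in L^2(\varphi)\otimes\Omega\subset\mathbb R\Omega\oplus\mathcal K_t$ and $\langle\Omega,g(\mathsf S_t)\Omega\rangle=\psi(g)$. The vector corresponding to $z_t$ lies in $\mathcal K_t$.
2. If $\xi$ is orthogonal to $\Omega$ and $\mathcal K_t$, then $g(\mathsf S_t)\xi=g\otimes\xi\in\varphi(g)\xi+\mathcal K_t$.

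*Proof.* First take polynomial $g_i$. Substitute

$$S_t=\Sigma^{1/2}(Z_t^\top Z_t/p)\Sigma^{1/2},\qquad\Sigma^{1/2}=I+(\sqrt s-1)uu^\top.$$

Each inner product becomes a polynomial in quantities $u^\top Qu$, where $Q$ is a monomial in the matrices $Z_t^\top Z_t/p$. Since $u$ is uniform and independent of these matrices, $u^\top Qu-\operatorname{tr}Q/p\to0$. By asymptotic freeness, $\operatorname{tr}Q/p$ converges to $\langle\Omega,Q(L_0,\dots,L_K)\Omega\rangle$. Reversing the expansion proves convergence in probability.

The norms $\|S_t\|$ are bounded with high probability and have bounded moments of every order. Polynomial approximation and uniform integrability therefore give the general claim.

The subspace $L^2(\varphi)\otimes\Omega$ is invariant under both $L_t$ and $\Delta$, and $\Delta$ is the identity on its orthogonal complement. This gives the subspace claims in parts 1 and 2. The value $\psi(g)$ comes from Lemma C.1, and $z_t\perp\Omega$ follows from Lemma C.3. ∎
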